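# Decentralized Saddle-Point Problems with Few Distinct Eigenvalues: Limits of Consensus and Batching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus subroutines and batching turn accelerated methods for saddle-point problems (SPP) into decentralized stochastic ones at a logarithmic price. We show that this does not extend to arbitrary input methods. We consider strongly-convex-strongly-concave SPP with condition number $O(\kappa)$ whose primal Hessian is constant on the unit ball and has $k$ known eigenvalues, so that $k$ exact gradients solve them.

A gossip method uses a prescribed mixing matrix, sends one vector per node per communication, and applies the same coefficients at all nodes. On networks with constant spectral gap, the worst-case communication complexity of such methods is $\Theta(k^2\log\kappa+k\log(1/\varepsilon))$, for large $k$, $\kappa\ge k^{21}$ and $\varepsilon\le\kappa^{-5}$. For span methods with polynomially many stochastic gradients and inverse polynomial accuracy, $k=O(\log^3\kappa)$ eigenvalues force $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ rounds on a path of $n$ nodes. With exact gradients, $nk$ rounds suffice.

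## 1 Introduction

We consider the decentralized SPP with bilinear coupling

$$\min_{x}\max_{y}\ \frac1n\sum_{i=1}^n \big(f_i(x)+y^\top \mathbf Ax-g_i(y)\big),\tag{1}$$

where node $i$ holds smooth strongly convex functions $f_i$ and $g_i$. Metelev, Rogozin, Gasnikov and Kovalev [1] solve (1) in three steps. They bound the sensitivity of the optimal method of [2] to gradient errors, reduce noise by batching, and average by the consensus subroutine of [3]. The batches have polynomial size. The number of communications is the original iteration count times a network factor and one logarithm.

Among the advantages of this scheme, [1] lists universality: it should carry optimal non-distributed deterministic methods over to the decentralized stochastic setting with only a logarithmic loss. For smooth strongly convex minimization, even this loss can be reduced or removed [4, 5, 6]. We ask whether some scheme has logarithmic overhead for *every* input method. The answer is negative on a subclass of (1) that a fixed-step method solves with $k$ exact gradients. This does not conflict with the theorems of [1], but it limits their extension.

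There is one result for each step of the scheme.

1. (Sensitivity) We prove two inequalities that limit polynomial computations with fixed and with variable precision (Lemmas 2.2 and 2.3).
2. (Stochasticity) With polynomially many samples, span methods can need order $\sqrt\kappa$ traversals of the network although $k=O(\log^3\kappa)$ (Theorem 3.1). The communication bound of [1] is thus optimal up to a logarithm even on this subclass.
3. (Decentralization) With exact gradients, gossip methods need order $k^2\log\kappa+k\log(1/\varepsilon)$ communications when $k$ is large, $\kappa\ge k^{21}$ and $\varepsilon\le\kappa^{-5}$. The consensus subroutine attains this order (Theorems 4.1 and 4.2). So decentralization can square the complexity.

The results have the following *limitations*.

- (Model) Theorem 4.2 counts products with a given mixing matrix. It does not cover routing or messages of unlimited length. Some such restriction is necessary, since flooding averages exactly in $O(\log n)$ rounds on an expander.
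- (Range) The exponents $21$ and $5$ are not optimized, and the dimension in Theorem 4.2 is exponentially large. That theorem treats only a constant spectral gap.
- (Coupling) The difficulty lies in the $f_i$. The bounds hold equally for minimization.

They have the following *strengths*.

- (Free local computation) Theorem 4.2 permits unlimited local work and any interleaving of it with communication.
- (Small static network) Its network has bounded degree and size of the order of the bound itself. The overhead therefore cannot be hidden in $\log n$.

The communication lower bounds [7, 8, 5, 9] count rounds. If messages are unrestricted, such a bound cannot exceed the non-distributed complexity by more than the flooding time. Error accumulation in accelerated methods [10] is polynomial, so the scheme of [1] absorbs it. We know of no earlier lower bound with a polynomial overhead at constant spectral gap.

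The closest work to our stochastic result concerns rounding errors. Greenbaum [11] modelled finite-precision conjugate gradients by replacing eigenvalues with short intervals. Musco, Musco and Sidford [12] found $O(\log\kappa\log(1/\eta))$ intervals of width $O(\eta)$ on which approximating $1/x$ requires degree $\Omega(\kappa^{c})$, with $c\ge1/5$. We use their idea of a geometrically spread spectrum. Lemma 2.2 reaches every exponent below $1/2$ with the same order of intervals, and reaches $1/2$ with one more logarithm. Spectra with separated scales, which we use in Lemma 2.3, were studied in [13].

### 1.1 Basic definitions and assumptions

Throughout, $\kappa\ge2$ is a condition number of the objective and $S\subset[1,\kappa]$ is a finite set known to the method.

**Assumption 1.1.** In (1), $\mathbf A=I$, $g_i(y)=\|y\|^2$ and $f_i(x)=\phi_i(x)-\frac14\|x\|^2$. Each $\phi_i:\mathbb R^d\to\mathbb R$ is $1$-strongly convex and $\kappa$-smooth, and $\|\nabla\phi_i(0)\|\le\kappa$.

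In the notation of [1], $\mu_x=\frac12$, $L_x\le\kappa$, $\mu_y=L_y=2$ and $L_{xy}=1$. Maximizing over $y$ gives $\phi=\frac1n\sum_i\phi_i$. The saddle point is $(x^*,x^*/2)$, where $x^*$ minimizes $\phi$, so we measure the error by $\|x-x^*\|^2$.

**Assumption 1.2.** We have $\|x^*\|\le1$ and $\nabla\phi(x)=H(x-x^*)$ for $\|x\|\le1$, where $H$ is symmetric with all eigenvalues in $S$.

Let $\mathcal P(S,\kappa)$ be the class of such problems, in all dimensions. For $X=[x_1\dots x_n]$, write $\bar x=\frac1n\sum_i x_i$ and $\nabla\Phi(X)=[\nabla\phi_1(x_1)\dots\nabla\phi_n(x_n)]$.

**Definition 1.3** (cf. [8]). In a *span method*, each node keeps a subspace of $\mathbb R^d$, initially $\{0\}$. It may add the answer of its oracle at any point of this subspace. In one round, each node adds the subspaces of its neighbors. The output lies in the sum of all the subspaces. Choices may be random.

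**Definition 1.4.** A *gossip method* keeps one subspace of $\mathbb R^{d\times n}$, initially $\{0\}$. For any $X$ in it, the method may add $\nabla\Phi(X)$ for free, or add $XW$ for one communication, where $W$ is the current mixing matrix. The output is an element of the subspace. Choices may depend on the entire instance.

When started at zero, the decentralized method of [1], gradient tracking, Chebyshev consensus and the methods of [4, 5, 6] are gossip methods.

### 1.2 Main idea: the cost of precision

The $k$-step method can amplify errors by $\kappa^{\Theta(k)}$. A batch of size $M$ supplies about $\log M$ correct digits, and a consensus step supplies a constant number. We must show that no rearrangement of the computation avoids paying for these digits.

In the stochastic case, rare samples carry the small correction that moves the spectrum onto $S$. In the gossip case, we encode the whole run in one scalar polynomial. Success forces this polynomial to have zeros very close to the real axis. A determinant inequality charges that closeness to the number of communications.

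## 2 Inexact computation framework

### 2.1 Preliminaries

Let $k=|S|$ and define $c_t$ by $1-\sum_{t=1}^kc_ts^t=\prod_{h\in S}(1-\kappa s/h)$. Then $\sum_t|c_t|\le(1+\kappa)^k$.

**Algorithm 1** (exact method).

1. Set $x^1=-\nabla\phi(0)/\kappa$.
2. For $t=1,\dots,k-1$, set $x^{t+1}=(\nabla\phi(x^t)-\nabla\phi(0))/\kappa$.
3. Output $\sum_tc_tx^t$.

**Lemma 2.1.** On $\mathcal P(S,\kappa)$, Algorithm 1 returns $x^*$ after $k$ gradient calls.

*Proof.* By induction, $x^t=(H/\kappa)^tx^*$, which lies in the unit ball. Hence $x^*-\sum_tc_tx^t=\prod_{h\in S}(I-H/h)x^*=0$. ∎

### 2.2 Fixed precision

**Lemma 2.2.** Let $\kappa\ge64$, $\alpha\in(0,\frac12]$ and $\gamma\in(0,1)$. There is a union $\mathcal E\subset[1,\kappa/4]$ of $O(\alpha^{-1}\log\kappa\log(\kappa/\gamma))$ closed intervals, each of length at most $\gamma$, such that every polynomial $p$ of degree at most $N$ satisfies

$$|p(0)|\le\exp\big(128N\kappa^{-(1-\alpha)/2}\big)\max_{\mathcal E}|p|.$$

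### 2.3 Variable precision

Let $m\ge3$, $0<\theta\le(2m)^{-3}$ and $\chi_j=\sin^2\frac{(2j-1)\pi}{4m}$ for $j=1,\dots,m$. Note that $\frac1{4m^2}\le\chi_j<1$. Define

$$\Sigma=\{\theta^6\chi_j\}_{j=1}^m\ \cup\ \{\theta^4/\chi_j\}_{j=1}^m\ \cup\ \{\tfrac14,\tfrac34\}.\tag{2}$$

Let $\omega\in\mathbb R^\Sigma$ be the positive unit vector with $\omega_s^2=\frac14$ at the last two points and $\omega_s^2=\frac1{4m}$ elsewhere. For a vector or matrix function $q$, put $\|q\|_\omega^2=\sum_{s\in\Sigma}\omega_s^2\|q(s)\|_F^2$.

**Lemma 2.3.** Let $Q(s)=(P_0+sP_1)^{-1}$, where $P_0,P_1$ are real square matrices of size at most $B$. Suppose that $\det Q(s)$ is a constant of modulus at least $e^{-B}$, that $\|Q\|_\omega^2\le B$, and that the operator norm satisfies $\|Q(0)\|\ge\theta^{-2}$. Then

$$100B\ge\max\{m^2\log(1/\theta),\ m\log\|Q(0)\|\}.$$

In our application, the columns of $Q$ describe the vectors computed by a method, and $-\log|\det Q|$ is the total precision spent. Both lemmas are proved in Appendix A.

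## 3 Stochastic case

As in [1], each node receives unbiased stochastic gradients whose variance is at most $\sigma^2$ at every point.

**Theorem 3.1.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $\alpha\in(0,\frac12]$, $\varepsilon\in(0,\frac1{81}]$, $\sigma\in(0,1]$ and $M\ge1$. Let the network be a path of $n$ nodes, with $n$ divisible by $3$. Then there are a set $S$ with

$$|S|=O\Big(\alpha^{-1}\log\kappa\,\log\frac{\kappa M}{\sigma\varepsilon}\Big),$$

a problem in $\mathcal P(S,\kappa)$, and oracles of variance at most $\sigma^2$, such that every span method with at most $M$ oracle calls in total and at most

$$c\,n\,\kappa^{(1-\alpha)/2}\log(1/\varepsilon)$$

rounds has $\mathbb E\|x-x^*\|^2>\varepsilon$.

The proof is in Appendix B.

Take $\alpha=1/\log\kappa$, and let $M$, $1/\sigma$ and $1/\varepsilon$ be polynomial in $\kappa$. With exact gradients, Algorithm 1 needs $O(n\log^3\kappa)$ rounds, because an exact average takes fewer than $n$ rounds. With noise, $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ rounds are necessary. The method of [1] with Chebyshev consensus attains this up to logarithmic factors without using $S$.

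## 4 Decentralized algorithm and results

### 4.1 Consensus

We use the network assumption of [1]. The mixing matrices respect the current graph and are doubly stochastic. Any $\tau$ consecutive ones contract the distance to consensus by a factor $1-\lambda$. Let $\mathrm{Consensus}(X,T)$ multiply $X$ by the next $T$ matrices.

**Algorithm 2** (Algorithm 1 with consensus subroutine).

1. Set $X^1=\mathrm{Consensus}(-\nabla\Phi(0)/\kappa,\,T)$.
2. For $t=1,\dots,k-1$, set $X^{t+1}=\mathrm{Consensus}((\nabla\Phi(X^t)-\nabla\Phi(0))/\kappa,\,T)$.
3. Output $X=\sum_tc_tX^t$.

### 4.2 Complexity results

**Theorem 4.1.** On $\mathcal P(S,\kappa)$ with $|S|=k$, and for $\varepsilon\in(0,1)$, Algorithm 2 with a suitable $T$ achieves $\frac1n\sum_i\|x_i-x^*\|^2\le\varepsilon$. It uses $k$ gradients per node and

$$O\Big(\frac\tau\lambda\Big(k^2\log\kappa+k\log\frac1\varepsilon\Big)\Big)$$

communications.

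**Theorem 4.2.** Let $k\ge1203$, $\kappa\ge k^{21}$, $0<\varepsilon\le\kappa^{-5}$ and

$$R=\Big\lfloor10^{-5}\Big(k^2\log\kappa+k\log\frac1\varepsilon\Big)\Big\rfloor.$$

There exist

- a set $S$ with $|S|\le k$,
- a static bounded-degree network on $n=8(R+2)$ nodes, with a symmetric nonnegative mixing matrix for which $\tau=1$ and $\lambda=\frac14$,
- a problem in $\mathcal P(S,\kappa)$ with quadratic $\phi_i$,

such that every gossip method with at most $R$ communications has $\|\bar x-x^*\|^2>\varepsilon$. This remains true if the local maps $\nabla\phi_i^*$ and local proximal maps with a common step are also free.

The proofs are in Appendix C. At constant spectral gap, the two bounds match up to an absolute factor.

For $\kappa=k^{21}$ and $\varepsilon=\kappa^{-5}$, the quantities $n$, $\kappa$ and $1/\varepsilon$ are all polynomial in $k$. A scheme with logarithmic overhead would use $k\operatorname{polylog}k$ communications. Every gossip method needs $\Omega(k^2\log k)$.

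# Supplementary material

## A Inexact setting

### A.1 Proof of Lemma 2.2

The argument is a harmonic measure estimate in the spirit of [14]. Put $K=\sqrt\kappa/8$, $\eta=\gamma/\kappa$, $\beta=1-\alpha$ and $\nu=32\alpha^{-1}\log(2/\eta)$. Define

$$\mathcal E=\{\cosh^2\xi:\ |\xi|\le1+\operatorname{arcsinh}K,\ |\sin\nu\xi|\le\eta\}.$$

This set lies in $[1,16K^2]$. It consists of $O(\nu\log\kappa)$ intervals of length at most $32\pi K^2\eta/\nu\le\gamma$.

Normalize $\max_{\mathcal E}|p|=1$. The function $u(z)=\log^+|p(1+z^2)|$ is even and subharmonic, and

$$U=\sup_{z\in\mathbb C}\frac{u(z)}{(1+|z|)^\beta}<\infty.$$

**Bound on the real segment.** Let $x=\sinh\xi_0\in[-K,K]$. On the square $|\operatorname{Re}\zeta-\xi_0|\le1$, $|\operatorname{Im}\zeta|\le1$, we have $|\sinh\zeta|\le e(1+|x|)$. Hence $u(\sinh\zeta)\le4U(1+|x|)^\beta$ there.

Let $\mathfrak g(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$. Its sublevel sets are ellipses centered at zero, so

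$$\mathfrak g(\eta^{-1}\sin\nu\zeta)\ge\mathfrak g(\sin\nu\zeta)=\nu|\operatorname{Im}\zeta|.$$

Therefore the continuous function

$$h(\zeta)=\operatorname{Re}\big[(\zeta-\xi_0)^2\big]+\tfrac2\nu\,\mathfrak g(\eta^{-1}\sin\nu\zeta)$$

is at least $1$ on the boundary of the square. It is harmonic off the real intervals where $|\sin\nu\zeta|\le\eta$. On those intervals within the square, $h\ge0$ and $u(\sinh\zeta)=0$. The maximum principle gives

$$u(x)\le4U(1+|x|)^\beta h(\xi_0)\le\tfrac\alpha4U(1+|x|)^\beta.\tag{3}$$

**Bound in the plane.** Write a point of the closed upper half-plane as $z=K\sin(\xi+\mathrm i\varphi)$, with $|\xi|\le\pi/2$ and $\varphi\ge0$. From $|z|^2=K^2(\sin^2\xi+\sinh^2\varphi)$ and $\beta\ge\frac12$, we get

$$K|\xi|\le2|z|,\qquad K\varphi\le|z|,\qquad \varphi\le2(|z|/K)^\beta.$$

The function $u(K\sin w)-2N\operatorname{Im}w$ is subharmonic and bounded above for $\operatorname{Im}w>0$. It is therefore at most the Poisson integral of its boundary values.

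Let $\mathsf C$ be a standard Cauchy variable, so that $\mathbb E|\mathsf C|^\beta=1/\cos(\pi\beta/2)\le1/\alpha$. By (3),

$$u(z)\le2N\varphi+\tfrac\alpha4U\,\mathbb E(1+K|\xi|+K\varphi|\mathsf C|)^\beta\le\Big(4NK^{-\beta}+\tfrac\alpha4\big(2+\tfrac1\alpha\big)U\Big)(1+|z|)^\beta.$$

Since $\frac\alpha4(2+\frac1\alpha)\le\frac12$, we obtain $U\le8NK^{-\beta}$. Finally, $\log|p(0)|\le u(\mathrm i)\le2U\le128N\kappa^{-\beta/2}$. ∎

### A.2 Proof of Lemma 2.3

Put $P(s)=P_0+sP_1$ and $\delta=3\theta$. Define

$$\Delta(s)=\det\big(I+\delta^2Q(s)^\top Q(s)\big)=(\det Q)^2\det\big(P(s)^\top P(s)+\delta^2I\big).$$

This is a real polynomial of degree at most $2B$, and $\Delta\ge1$ on $\mathbb R$. Zeros are counted with multiplicity. The hypotheses give

$$\sum_{s\in\Sigma}\log\Delta(s)\le4m\delta^2B\le\theta B,\qquad\Delta(0)\ge\delta^2\|Q(0)\|^2\ge\|Q(0)\|\ge\theta^{-2}.\tag{4}$$

**Step 1: zeros near the real axis.** We claim that

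$$\prod_{\Delta(z)=0,\ |z|\le\theta^2}|\operatorname{Im}z|\ge e^{-48B}.\tag{5}$$

For $s\in\{\frac14,\frac34\}$ we have $\|Q(s)\|_F^2\le4B$, and hence

$$\det(I+P^\top P)=(\det Q)^{-2}\det(I+Q^\top Q)\le e^{6B}.$$

Since $P_1=2(P(\frac34)-P(\frac14))$, the matrix $P_1^\top P_1/9$ is dominated by the sum of $P^\top P$ at these two points. For positive semidefinite $F,F'$, one has $\det(I+F+F')\le\det(I+F)\det(I+F')$. Thus

$$\det(I+P_1^\top P_1/9)\le e^{12B}.\tag{6}$$

Let $\widehat P_l=\begin{pmatrix}0&P_l\\P_l^\top&0\end{pmatrix}$ for $l=0,1$. Up to a nonzero constant, $\Delta(s)=\det(\widehat P_0+\mathrm i\delta I+s\widehat P_1)$. Its zeros are therefore the reciprocals of the nonzero eigenvalues of $-(\widehat P_0+\mathrm i\delta I)^{-1}\widehat P_1$.

Let $z_1,\dots,z_r$ be the zeros with $\operatorname{Im}z>0$ and $|z|\le\theta^2$. If there are none, (5) is trivial. Otherwise, Schur's theorem gives a matrix $Y$ with $Y^*Y=I_r$ and an upper triangular $Z$ with diagonal $z_1,\dots,z_r$ such that

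$$(\widehat P_0+\mathrm i\delta I)Y=-\widehat P_1YZ.$$

Put $F=Y^*\widehat P_1Y$. Multiplying by $Y^*$ and subtracting the adjoint equation gives $Z^*F-FZ=2\mathrm i\delta I$. For $X(t)=e^{\mathrm itZ}$, this yields $(X^*FX)'=2\delta X^*X$. As $X(t)\to0$,

$$-F=2\delta\int_0^\infty X(t)^*X(t)\,dt.$$

The integral is the Gram matrix of the columns of $X$ in $L^2$. Column $j$ has $j$-th entry $e^{\mathrm itz_j}$, and that entry vanishes in all earlier columns. Its squared distance from their span is thus at least $1/(2\operatorname{Im}z_j)$. Hence

$$|\det F|\ge\prod_{j=1}^r\frac{3\theta}{\operatorname{Im}z_j}.$$

On the other hand, $|\det F|$ is at most the product of the $r$ largest singular values of $\widehat P_1$. The singular values of $\widehat P_1$ are those of $P_1$, each taken twice, so (6) gives $|\det F|\le3^re^{12B}$.

Since $\theta\ge(\operatorname{Im}z_j)^{1/2}$, we obtain $\prod_j\operatorname{Im}z_j\ge e^{-24B}$. Including the conjugate zeros proves (5).

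**Step 2: the middle scale.** The Chebyshev polynomial satisfies $T_m(1-2x)=\prod_j(1-x/\chi_j)$. Therefore

$$\prod_{j=1}^m\frac{\Delta(\theta^4/\chi_j)}{\Delta(0)}=\prod_{\Delta(z)=0}\ \prod_{j=1}^m\Big(1-\frac{\theta^4}{\chi_jz}\Big)=\prod_{\Delta(z)=0}T_m(1-2\theta^4/z).$$

We bound the modulus of each factor on the right, using $\theta^4\le\theta^4/\chi_j\le\theta^3$.

- If $|z|>\theta^2$, it is at least $(1-\theta)^m\ge\frac12$.
- If $\theta^5<|z|\le\theta^2$, it is at least $2\theta^4|\operatorname{Im}z|/|z|^2\ge|\operatorname{Im}z|$. Here we use $|T_m(w)|\ge|\sinh mb|\ge|\operatorname{Im}w|$ for $w=\cos(a+\mathrm ib)$.
- If $|z|\le\theta^5$, it is at least $(\theta^{-1}-1)^m\ge\theta^{-m/2}$.

Let $n_0$ be the number of zeros of the last kind. By (4) and (5),

$$m\log\Delta(0)+\tfrac12mn_0\log(1/\theta)\le\theta B+2B\log2+48B\le50B.$$

This proves $100B\ge m\log\|Q(0)\|$. It also proves the other bound if $n_0\ge m$. The other bound holds as well if $B\ge1/(4\theta)$, because

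$$m^2\log(1/\theta)\le\tfrac14\theta^{-2/3}\cdot3\theta^{-1/3}.$$

**Step 3: the lowest scale.** It remains to exclude the case $n_0<m$ and $B<1/(4\theta)$. Write

$$\Delta(s)=p(s)\prod_{\Delta(z)=0,\ |z|>\theta^5}(1-s/z),\qquad\deg p=n_0.$$

At $s=\theta^6\chi_j$, the product has modulus at least $(1-\theta)^{2B}\ge\frac12$, and $\Delta(s)\le2$ by (4). So $|p(\theta^6\chi_j)|\le4$.

Expand $p$ in the polynomials $T_l(1-2s/\theta^6)$, $l<m$. By their discrete orthogonality at these $m$ points, every coefficient has modulus at most $8$. Hence $\Delta(0)=p(0)\le8m<\theta^{-2}$, contradicting (4). ∎

## B Stochastic setting

We prove Theorem 3.1. Apply Lemma 2.2 with $\gamma=\min\{\sqrt\varepsilon,\sigma/\sqrt{2M}\}$, and let $S$ consist of the right endpoints of the intervals. Put

$$N=\Big\lfloor\frac{\kappa^{(1-\alpha)/2}}{128}\log\frac1{3\sqrt\varepsilon}\Big\rfloor.$$

**A hard quadratic.** Equip the polynomials of degree at most $N$ with the maximum norm on $\mathcal E$. The dual unit ball is the convex hull of the signed point evaluations. By Lemma 2.2, these polynomials therefore satisfy

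$$p(0)=\sum_ja_jp(h_j)$$

for some distinct $h_j\in\mathcal E$ and nonzero $a_j$ with $\|a\|_1\le1/(3\sqrt\varepsilon)$.

Let $\tilde H=\operatorname{diag}(h_j)$, $\tilde x_j=(|a_j|/\|a\|_1)^{1/2}$ and $b=\tilde H\tilde x$. If $x\in\operatorname{span}(b,\dots,\tilde H^{N-1}b)$, then $\tilde x-x=p(\tilde H)\tilde x$ with $\deg p\le N$ and $p(0)=1$. By the Cauchy–Schwarz inequality,

$$\|x-\tilde x\|\ge\frac{\sum_j|a_j||p(h_j)|}{\|a\|_1}\ge3\sqrt\varepsilon.\tag{7}$$

Orthonormalize $b,\tilde Hb,\dots$ to obtain a basis $e_1,\dots,e_d$, and put $e_{d+1}=0$. In this basis $\tilde H-I$ is tridiagonal and positive semidefinite. Its Cholesky factorization gives $\tilde H-I=\sum_tv_tv_t^\top$ with $v_t\in\operatorname{span}(e_t,e_{t+1})$.

We split this sum as in [7, 8]. The first third of the path holds $\tilde H_i=I+3\sum_{t\text{ odd}}v_tv_t^\top$. The last third holds the same expression with even $t$, and the middle third holds $I$. These matrices average to $\tilde H$, and $I\preceq\tilde H_i\preceq\frac34\kappa I$.

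**The problem and its oracle.** Round each $h_j$ up to the right endpoint of its interval, obtaining $H$. Then $G=H-\tilde H$ satisfies $0\preceq G\preceq\gamma I$. Define

$$\psi(x)=\max_{\|v\|\le1}\big(\langle Gv,x\rangle-\tfrac12\langle Gv,v\rangle\big),\qquad\phi_i(x)=\tfrac12\langle\tilde H_ix,x\rangle-\langle b,x\rangle+\psi(x).$$

We have $\nabla\psi(x)=G^{1/2}\operatorname{proj}(G^{1/2}x)$, where the projection is onto the image of the unit ball under $G^{1/2}$. So $\psi$ is convex and $\gamma$-smooth, $\|\nabla\psi\|\le\gamma$ everywhere, and $\nabla\psi(x)=Gx$ on the unit ball.

The solution is $x^*=H^{-1}\tilde H\tilde x$. It satisfies $\|x^*\|\le1$ and $\|x^*-\tilde x\|\le\gamma$. Also $\|b\|\le\kappa$, so the problem lies in $\mathcal P(S,\kappa)$.

The oracle for $\phi_i$ returns

$$\tilde H_ix-b+2M\xi\,\nabla\psi(x),$$

where $\xi$ is a fresh Bernoulli variable with mean $1/(2M)$. It is unbiased, and its variance is at most $2M\gamma^2\le\sigma^2$.

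**Putting the proof together.** With probability at least $\frac12$, every call has $\xi=0$. On this event, all vectors lie in $\operatorname{span}(e_1,e_2)$ before the first round. Each further coordinate can be produced only after the preceding one has crossed the middle third, which takes at least $n/3$ rounds.

After at most $n(N-2)/3$ rounds, the output thus lies in $\operatorname{span}(e_1,\dots,e_N)$. By (7), $\|x-x^*\|\ge2\sqrt\varepsilon$ on this event, so $\mathbb E\|x-x^*\|^2\ge2\varepsilon$.

Finally, $\log\frac1{3\sqrt\varepsilon}\ge\frac14\log\frac1\varepsilon$ and $\kappa^{(1-\alpha)/2}\ge\kappa_0^{1/4}$. For large $\kappa_0$, this gives $N-2=\Omega(\kappa^{(1-\alpha)/2}\log(1/\varepsilon))$. ∎

## C Decentralized setting

### C.1 Proof of Theorem 4.1

Take $\rho=\sqrt\varepsilon/(k(1+\kappa)^k)$ and $T=\tau\lceil\lambda^{-1}\log(1/\rho)\rceil$. Consensus then preserves averages and contracts disagreement by $\rho$, so it is nonexpansive.

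Let $x^t$ be the iterates of Algorithm 1, and put $d_t=\|X^t-x^t\mathbf 1^\top\|_F/\sqrt n$. Assumption 1.1 gives $d_1\le\rho$.

Replacing $X^t$ by $x^t\mathbf 1^\top$ changes the next input of Consensus by at most $\sqrt n\,d_t$. The modified input has average $x^{t+1}$ and columns of norm at most $1$. Hence $d_{t+1}\le d_t+\rho$. The root mean square error of the output is at most $k\rho\sum_t|c_t|\le\sqrt\varepsilon$, and the method uses $kT$ communications. ∎

### C.2 Proof of Theorem 4.2

Put $m=\lfloor(k-3)/2\rfloor\ge600$ and $\theta=\kappa^{-1/7}\le(2m)^{-3}$. Take $\Sigma$ and $\omega$ from Section 2.3. Then $\Sigma\subset[2/\kappa,3/4]$. Set

$$S=\kappa\Sigma\cup\{(\kappa+1)/2\},$$

so that $|S|\le2m+3\le k$. The construction uses the creation operator of free probability [15] and the normal form of two projections [16].

**Step 1: the operators.** Let $\mathcal T=\bigoplus_{l=1}^{R+1}(\mathbb R^\Sigma)^{\otimes l}$, and call $l$ the level. Let $D$ act as $\operatorname{diag}(s)_{s\in\Sigma}$ on the first tensor factor. Put $Vv=\omega\otimes v$ on levels at most $R$, and $V=0$ on level $R+1$.

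Choose an orthonormal basis of $\mathbb R^\Sigma$ containing $\omega$. Then $V$ shifts the product basis along disjoint chains, each with at most $R+1$ vectors. Enlarge $\mathcal T$ by new orthonormal vectors that prolong every chain at its end to exactly $R+1$ vectors. Extend $V$ along the chains and put $D=\frac14I$ on the new vectors.

Now $E=\frac12(V+V^\top)$ has eigenvalues $\cos\frac{\pi a}{R+2}$, $a=1,\dots,R+1$. The matrices

$$C=\begin{pmatrix}E&-\sqrt{I-E^2}\\ \sqrt{I-E^2}&E\end{pmatrix},\qquad J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$$

are orthogonal and commute. They satisfy $C^{2R+4}=J^4=I$ and $\frac12(C+C^{-1})=E\oplus E$.

**Step 2: the problem.** Let $\Gamma=\big((D-\kappa^{-1}I)(I-D)^{-1}\big)^{1/2}$, so that $\kappa^{-1/2}I\preceq\Gamma\preceq\sqrt3I$. Let $z_0=\omega$, at level $1$. On $\mathbb R^d=\mathcal T^3$ define

$$\mathbf H=\kappa\begin{pmatrix}D&\Gamma(I-D)&0\\ \Gamma(I-D)&(1+\kappa^{-1})I-D&0\\0&0&D\end{pmatrix},\qquad\mathbf b=\tfrac12(\Gamma z_0,\ z_0,\ 0).$$

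On each eigenvector of $D$, the upper $2\times2$ block has trace $\kappa+1$ and determinant $\kappa$. Its eigenvalues are therefore $1$ and $\kappa$. Also $I\preceq\mathbf H\preceq\kappa I$, $\mathbf H\mathbf b=\kappa\mathbf b$ and $\|\mathbf b\|\le1$.

The nodes are the pairs $i=(a,j)\in\mathbb Z_{2R+4}\times\mathbb Z_4$. With $U_i=I\oplus C^aJ^j$, put

$$\phi_i(x)=\tfrac12\langle U_i\mathbf HU_i^\top x,x\rangle-\langle U_i\mathbf b,x\rangle.$$

Averaging over $j$ cancels the off-diagonal blocks and averages the last two diagonal blocks. Thus

$$H=\kappa D\oplus\tfrac{\kappa+1}2I,\qquad x^*=\big(\tfrac12\Gamma(\kappa D)^{-1}z_0,\ 0,\ 0\big),$$

and the problem lies in $\mathcal P(S,\kappa)$.

**Step 3: the network.** Let $W_1$ be the simple random walk on the cycle $\mathbb Z_{2R+4}$. Let $W_2$ be a symmetric random walk on a bounded-degree expander with the same vertices, with all nontrivial eigenvalues of modulus at most $\frac12$. Put

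$$W=\tfrac12W_1\otimes I_4+\tfrac12W_2\otimes\tfrac14\mathbf 1\mathbf 1^\top.$$

This matrix is symmetric, nonnegative and doubly stochastic. Its graph has bounded degree, and it contracts disagreement by $\frac34$.

For $v=(v_1,v_2,0)$, let $[v]$ be the matrix with columns $U_iv$. Its column average is $(v_1,0,0)$, and

$$\nabla\Phi([v])=[\mathbf Hv-\mathbf b],\qquad[v]W=[(v_1,\tfrac12Ev_2,0)].\tag{8}$$

**Step 4: what a method can compute.** Along any run, we construct orthonormal vectors $u_1,u_2,\dots\in\mathcal T$ and put $z_r=(I-\frac12E)u_r$ for $r\ge1$. We maintain that all matrices held by the method have the form $[v]$ with

$$v\in\mathcal K_t=\operatorname{span}\{\mathbf b,\ (0,z_r,0),\ \mathbf H(0,z_r,0):1\le r\le t\},$$

where $t$ is at most the number of communications made so far.

On the first two blocks, $\mathbf H$ has only two eigenvalues. Hence $\mathcal K_t$ is invariant under every function of $\mathbf H$, and so under all the free operations, including dual gradients and proximal maps.

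Put $\mathcal Y_t=\operatorname{span}\{z_r,Dz_r:0\le r\le t\}$. Every $v\in\mathcal K_t$ has $v_1\in\Gamma\mathcal Y_t$ and $v_2\in\mathcal Y_t$.

By (8), communicating $[v]$ amounts to adding $(0,(I-\frac12E)v_2,0)$. If $v_2\in\operatorname{span}(u_1,\dots,u_t)$, this vector is already in $\mathcal K_t$. Otherwise, let $u_{t+1}$ be the normalized component of $v_2$ orthogonal to that span. Then the new vector lies in $\mathcal K_{t+1}$, and $u_{t+1}\in\mathcal Y_t$.

Let $u_0=1$, regarded as a tensor of level $0$ and orthogonal to $\mathcal T$. We claim that for $1\le t\le R$, the vector $u_t$ involves only levels $1,\dots,t$, and

$$z_t\in-\tfrac14\,\omega\otimes u_t+\mathcal Y_{t-1},\qquad\mathcal Y_t\subset\mathbb R^\Sigma\otimes\operatorname{span}(u_0,\dots,u_t).\tag{9}$$

The second inclusion holds at $t=0$. Given the claim up to $t-1$, we have $u_t\in\mathbb R^\Sigma\otimes\operatorname{span}(u_0,\dots,u_{t-1})$, which bounds its levels. Consequently

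$$Vu_t=\omega\otimes u_t,\qquad V^\top u_t\in\operatorname{span}(u_1,\dots,u_{t-1})\subset\mathcal Y_{t-1}.$$

Since $z_t=u_t-\frac14V^\top u_t-\frac14Vu_t$, both inclusions follow.

**Step 5: reduction to Lemma 2.3.** Let $\ell\le R$ be the final value of $t$. By (9), there are scalars with

$$z_t=-\tfrac14\,\omega\otimes u_t+\sum_{r<t}(\alpha_{rt}I+\beta_{rt}D)z_r.$$

Let $e_0,\dots,e_{\ell+2}$ be the standard basis of $\mathbb R^{\ell+3}$. Define vector polynomials

$$q_0=e_0,\qquad q_t(s)=-\tfrac14e_t+\sum_{r<t}(\alpha_{rt}+\beta_{rt}s)q_r(s)\quad(1\le t\le\ell).$$

Identify $e_r$ with $u_r$ for $r\le\ell$. The component of $z_t$ with first tensor index $s$ is then $\omega_sq_t(s)$. Under this correspondence, $D$ is multiplication by $s$ and the Euclidean norm is $\|\cdot\|_\omega$. In particular, $\|q_t\|_\omega=\|z_t\|\le\frac32$.

Suppose that $\|\bar x-x^*\|^2\le\varepsilon$. By Step 4, $\bar x=(\frac12\Gamma w,0,0)$ for some $w\in\mathcal Y_\ell$. Hence

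$$\|\kappa Dw-z_0\|\le\rho:=2\kappa^{3/2}\sqrt\varepsilon\le\kappa^{-1/2},\qquad\|w\|\le1+\rho.$$

Let $w(s)=\sum_{r\le\ell}(\alpha_r+\beta_rs)q_r(s)$ represent $w$. Append two polynomials:

$$q_{\ell+1}(s)=\frac\rho\kappa e_{\ell+1}+w(s),\qquad q_{\ell+2}(s)=e_{\ell+2}+\frac{\kappa s\,q_{\ell+1}(s)-q_0}{\rho}.$$

They satisfy $\|q_{\ell+1}\|_\omega^2\le4$, $\|q_{\ell+2}\|_\omega^2\le3$ and $\|q_{\ell+2}(0)\|\ge1/\rho$.

Let $Q(s)$ have columns $q_0(s),\dots,q_{\ell+2}(s)$. The recursions state that

$$Q(s)(I-L(s))=\operatorname{diag}\big(1,-\tfrac14,\dots,-\tfrac14,\rho/\kappa,1\big),$$

where $L(s)$ is strictly upper triangular and affine in $s$. Therefore $Q^{-1}$ is affine in $s$, and

$$|\det Q|=4^{-\ell}\rho/\kappa,\qquad\|Q\|_\omega^2\le\tfrac94R+8,\qquad\|Q(0)\|\ge1/\rho\ge\theta^{-2}.$$

**Putting the proof together.** Let $\Lambda=\log(1/\rho)$. Since $\varepsilon\le\kappa^{-5}$, we have $\Lambda\ge\frac12\log\kappa$ and $\Lambda\ge\frac1{10}\log(1/\varepsilon)$. So Lemma 2.3 applies with $B=3R+3\Lambda$ and gives

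$$100B\ge\max\{\tfrac17m^2\log\kappa,\ m\Lambda\}.$$

As $m\ge600$, this implies $B\ge6\Lambda$, and thus $R\ge B/6$. Using $m\ge k/3$, we obtain

$$R\ge\frac1{600}\max\Big\{\frac{k^2\log\kappa}{63},\ \frac{k\log(1/\varepsilon)}{30}\Big\}\ge\frac{k^2\log\kappa+k\log(1/\varepsilon)}{55800}.$$

This contradicts the definition of $R$. ∎
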